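# The Limits of Penalization for Entrywise Support Recovery in Multi-task Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multi-task Normal means model, a group penalty finds the relevant features by pooling effects too weak to be seen in any single task. We ask whether a penalty can pass this gain on to the tasks, so that the zeros of the estimate show which task uses which feature. We answer the question for all penalties, convex or not. We find the sharp number of tasks at which some penalty selects entries as well as an oracle that knows the relevant features, and show that a two-stage procedure needs strictly fewer. We also find the exact limiting error of the best symmetric penalty, and prove that the worst-case ratio between the Hamming error of the best penalty and the Bayes error is exactly two.

## 1. Introduction

Suppose that many related estimation problems draw on one small set of features, and that each uses only some of them. Kolar, Lafferty and Wasserman (2011) studied when penalized least squares recovers the union of the supports. They showed that when enough tasks share each feature, the group Lasso succeeds at signal levels far below those required by the Lasso.

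One usually also wants to know which tasks use a selected feature. The group Lasso does not say, since it keeps every entry of a selected row. The Lasso does say, but it shares nothing. Many penalties have been designed to do both, among them the sparse group Lasso (Simon et al., 2013), the dirty model (Jalali et al., 2010) and the non-convex bi-level penalties of Huang et al. (2009) and Breheny and Huang (2009). Can any penalty share all the information in a row and still select the right entries in it?

For particular procedures, and for unrestricted ones, much is known. Butucea et al. (2023) give necessary and sufficient conditions for selecting groups. Zhang et al. (2023) and Liu et al. (2025) give conditions, up to constants, for selection at both levels by iterative thresholding. Ji and Jin (2012) and Su et al. (2017) show that specific penalties select suboptimally when the design is not orthogonal. Barriers for all convex penalties are known for squared error (Celentano and Montanari, 2022; Tan et al., 2026). In the Normal means model, squared error presents no barrier once convexity is dropped, because every posterior mean is a penalized least squares estimate (Gribonval, 2011).

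We know of no earlier result that separates the class of all penalties from the best selection procedure. We give one, with a sharp threshold. The obstruction is that a penalized estimate draws evidence only from the entries it selects.

### 1.1 The Normal Means Model

We observe $Y=M+Z\in\mathbb R^{p\times k}$, where $Z$ has independent standard Normal entries. Rows are features and columns are tasks. The set $S$ of relevant rows is uniform among the subsets of $[p]$ of size $s$. Rows outside $S$ are zero, and
$$M_{ij}=\xi_{ij}\mu_{ij},\qquad \xi_{ij}\sim\mathrm{Bernoulli}(\epsilon),\quad \mu_{ij}\sim G,\qquad i\in S,$$
with all variables independent. The law $G$ is symmetric, is supported in $[-\bar\mu,\bar\mu]$ and has no atom at zero. Kolar et al. use the case $\mu_{ij}=\pm\mu_{\min}$ for their lower bound.

A *penalty* is any lower semicontinuous function $\mathrm{pen}:\mathbb R^{p\times k}\to(-\infty,\infty]$ that is finite somewhere and is bounded below by an affine function. It may couple the rows and may depend on $(p,k,s,\epsilon,G)$. It is *symmetric* if it is unchanged when the entries of any one row are permuted or change sign. The estimate is
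$$\hat\mu=\arg\min_{\mu}\ \tfrac12\|Y-\mu\|_F^2+\mathrm{pen}(\mu),\tag{1}$$
which is almost surely unique by Lemma 14.

Write $S(\hat\mu)$ for the set of non-zero rows of $\hat\mu$, $\hat A$ for the set of non-zero entries, and $\hat A_i\subset[k]$ for those in row $i$. With $A(M)$ the true set of non-zero entries, the error of any selection $\hat A$ is
$$\mathrm{Err}=\frac1{sk}\,\mathbb E\,|\hat A\,\triangle\,A(M)|.$$
Selecting nothing gives error $\epsilon$.

Let $\phi$ be the standard Normal density. An entry of a relevant row has density $q=\ell\phi$, and is non-zero with posterior probability $\pi$, where
$$\ell(y)=1-\epsilon+\epsilon\int e^{-x^2/2}\cosh(xy)\,G(dx),\qquad \pi(y)=1-\frac{1-\epsilon}{\ell(y)}.$$
The function $\ln\ell$ is even, convex, $\bar\mu$-Lipschitz and strictly increasing in $|y|$. An oracle that knows $S$ and keeps the entries of relevant rows with $|Y_{ij}|>\lambda$ has error
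$$H(\lambda)=\epsilon+\int_{|y|>\lambda}(1-2\pi)\,q.$$
We take $0<\epsilon\le1/2$. Then $H$ is minimized at the point $\lambda_*>0$ where $\pi=1/2$. Put $H_*=H(\lambda_*)<\epsilon$.

Unless stated otherwise, $\epsilon$ and $G$ are fixed, $k\to\infty$ and
$$\frac{\ln(p/s)}{k}\to R\in(0,\infty).$$
Two quantities are compared with $R$. The first is $I=\mathrm{KL}(q\|\phi)$. For the second, let $\mathcal G$ be the class of even convex functions $g:\mathbb R\to[0,\infty)$ with $g(0)=0$, and set
$$D(\lambda)=\sup_{g\in\mathcal G}J_\lambda(g),\qquad J_\lambda(g)=\int_{|y|>\lambda}g\,q-\ln\int e^g\phi .\tag{2}$$
Here $J_\lambda(g)=-\infty$ if the last integral diverges. In (2), only the entries above $\lambda$ count as evidence for a row.

### 1.2 Overview of the main results

1. We determine when a penalty can match the oracle. The table gives the smallest limiting error in each class. Here $\lambda_R$ solves $D(\lambda_R)=R$, and the middle range is never empty.

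| | $R\le D(\lambda_*)$ | $D(\lambda_*)<R<I$ | $R>I$ |
|---|---|---|---|
| All procedures | $H_*$ | $H_*$ | $\epsilon$ |
| All penalties | $H_*$ | above $H_*$, at most $2H_*$ | $\epsilon$ |
| Symmetric penalties | $H_*$ | $\min\{\epsilon,H(\lambda_R)\}$ | $\epsilon$ |

2. For every prior on $M$, convex penalties come within a factor two of the Bayes Hamming error. The factor cannot be lowered, even with non-convex penalties. For the probability of exact recovery they lose nothing.

3. We consider the dense regime in which the group Lasso beats the Lasso, with one strong entry added to each relevant row. A two-stage procedure finds almost all strong entries with $s$ selections. Every penalty needs polynomially more, and we find the exact exponent.

### 1.3 Organization of the paper

Section 2 gives the lower bounds and Section 3 constructs penalties that attain them. Section 4 treats the two-stage procedure. Section 5 discusses what remains open. The proofs are in Section 6, and the standard facts they use are in Appendix A.

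## 2. Lower bounds on the entrywise recovery

We begin with the properties of (2).

**Lemma 1.** *The function $D$ is positive, continuous and strictly decreasing on $[0,\infty)$, with $D(0)=I$. For each $\lambda$, the supremum in (2) is attained by a Lipschitz function $g$. The density $\nu\propto e^g\phi$ satisfies $\mathrm{KL}(\nu\|\phi)=D(\lambda)$. There is a Markov kernel that carries $q$ to $\nu$ and has mean $y$ at almost every $y$ with $|y|>\lambda$.*

The kernel disguises a relevant row. It changes small entries freely and leaves large entries unchanged on average. The next result shows that a penalty must select many small entries to see through this disguise.

**Theorem 2.** *Let $\lambda>0$ and $R>D(\lambda)$, and let $i$ be uniform in $S$. There is $\eta>0$ such that, for every sequence of penalties,*
$$\mathbb P\Big[\,|S(\hat\mu)|\le sk^2,\ \ \hat A_i\ne\emptyset,\ \ \#\{j\in\hat A_i:|Y_{ij}|\le\lambda\}\le\eta k\,\Big]\to0 .$$

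Let $\mathrm{Err}_{\rm pen}$ and $\mathrm{Err}_{\rm sym}$ be the infima of the error over all penalties and over symmetric penalties.

**Theorem 3.**

*(i) If $R>D(\lambda_*)$, then $\liminf\mathrm{Err}_{\rm pen}>H_*$.*

*(ii) If $D(\lambda_*)<R<I$, then $\liminf\mathrm{Err}_{\rm sym}\ge\min\{\epsilon,H(\lambda_R)\}$.*

*(iii) For every $\delta>0$ there are $\epsilon$, a two-point law $G$ and $R<I$ such that $H_*\le(\frac12+\delta)\epsilon$ and $\liminf\mathrm{Err}_{\rm pen}\ge(1-\delta)\epsilon$.*

As $R\uparrow I$, we have $H(\lambda_R)\to H(0)=1-\epsilon\ge\epsilon$. Near the information limit, symmetric penalties therefore lose all their advantage over selecting nothing, however small $H_*$ is.

The separation is much larger when effect sizes differ. Define the *dense model* by
$$\epsilon=k^{-\beta},\qquad \mu_{ij}=\pm\mu_{\min},\qquad \epsilon\mu_{\min}^2=k^{-\zeta},\qquad 0<\beta<\zeta<\tfrac12,$$
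with $p$ at most polynomial in $k$ and $p/s=k^{\rho+o(1)}$. In each relevant row, replace one uniformly chosen mean by a *strong entry* $\pm\sqrt{2r\ln k}$ with a random sign, where $1<r<1+\rho$. Put
$$x_*=\min\{\zeta,\ 1+\rho-r\}.$$

**Theorem 4.** *In the dense model, let $0<x<x_*$. For every sequence of penalties,*
$$\mathbb E\Big[\,|S\cap S(\hat\mu)|\ \mathbf 1\{|\hat A|\le sk^x\}\Big]=o(s).$$

So a penalty that finds a fixed fraction of the strong entries selects at least $sk^{x_*-o(1)}$ entries. Almost all of these selections are false. Indeed, with probability tending to one, every entry other than the strong ones has posterior probability $O(\epsilon)$ of being non-zero, even given $S$ and the strong positions.

## 3. Upper bounds on the entrywise recovery

Our constructions use one device. A *score rule* on $\mathbb R^d$ consists of a family of sets $A\subset[d]$ and, for each, a finite convex function $F_A(y)$ that depends only on $y_A$. It selects the set with the largest score, which we require to be unique for almost every $y$.

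**Lemma 5.** *Given a score rule and a random vector with a density, there are convex penalties whose support agrees with the rule with probability arbitrarily close to one. If the family of scores is invariant under signed permutations, so are the penalties.*

### 3.1 Upper bounds for symmetric penalties

**Theorem 6.** *If $R<D(\lambda)$, there are convex symmetric penalties, additive over rows, with $\mathrm{Err}\to H(\lambda)$.*

The underlying rule keeps a fixed number of the largest entries of a row, provided the sum of $g$ over them is large enough. Let $\lambda$ increase to $\lambda_*$ or to $\lambda_R$, and note that the penalty forcing $\hat\mu=0$ has error $\epsilon$. This shows that the threshold in Theorem 3(i) and the value in Theorem 3(ii) are sharp.

### 3.2 Upper bounds for general penalties

Breaking the symmetry at random helps. The next result combines the Gumbel perturbation method (Papandreou and Yuille, 2011) with the factor two for posterior sampling (Cover and Hart, 1967).

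**Theorem 7.** *Let $M$ have any prior. The infimum over convex penalties of $\mathbb P[\hat A\ne A(M)]$ equals its infimum over all procedures. The infimum over convex penalties of $\mathbb E|\hat A\triangle A(M)|$ is at most twice its infimum over all procedures.*

By Theorem 3(iii) and Proposition 9 below, the constant two is optimal. The first statement shows that the limitation cannot be detected by studying exact recovery.

**Theorem 8.** *In the dense model, let $x>x_*$. There are convex penalties that miss $o(s)$ strong entries in expectation and satisfy $\mathbb P[|\hat A|\le sk^x]\to1$.*

The exponent $1+\rho-r$ is attained by the Lasso. The exponent $\zeta$ is attained by a random construction in the spirit of Talagrand (1996).

## 4. Improved selection procedure

The remedy is to decide on a row using all its entries, and only afterwards to select within it. This order of testing is familiar from Benjamini and Bogomolov (2014).

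**Proposition 9.** *Select the entries with $|Y_{ij}|>\lambda_*$ in the rows where $\sum_j\ln\ell(Y_{ij})>k(R+I)/2$. If $R<I$, then $\mathrm{Err}\to H_*$. If $R>I$, every procedure has $\liminf\mathrm{Err}\ge\epsilon$.*

To match the oracle, this procedure needs about $\ln(p/s)/I$ tasks. The best penalty needs about $\ln(p/s)/D(\lambda_*)$.

In the dense model, the first stage can be the group Lasso. It recovers $S$ with probability tending to one by Section 3.2 of Kolar et al. (2011), because $k^{1/2-\zeta}$ outgrows $\ln p$ and the strong entry only makes the row norm stochastically larger. Now keep the largest entry of each selected row. Since $r>1$, these $s$ selections include all but $o_P(s)$ of the strong entries.

## 5. Discussion

Penalties can use all the shared information to find the rows, since $D(0)=I$. They cannot do so while also thresholding optimally within the rows. Non-convexity does not help, as all our upper bounds use convex penalties. Nor does tuning: the proof of Theorem 2 shows that it, and Theorem 3(i) and (ii), still hold if the penalty is chosen after seeing the data from a list of $e^{o(k)}$ candidates.

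We have not determined the exact limit of $\mathrm{Err}_{\rm pen}$ for $D(\lambda_*)<R<I$. The penalties of Lemma 5 shrink heavily and are meant only for selection, and the random ones have exponentially long descriptions. The lower bounds concern the zeros of the global minimizer in (1). They do not apply to thresholding or reweighting afterwards, and they show that such a second step can achieve what no change of penalty can.

## 6. Proofs

Throughout, $\gamma$ is the standard Normal law on $\mathbb R^k$ and $C$ is a constant that may change from line to line.

### 6.1 Reduction to one row

Let $i$ be uniform in $S$, and write $y=Y_{i\cdot}$ and $\theta=\hat\mu_{i\cdot}$. The following lemma holds in both models.

**Lemma 10.** *Fix a penalty and $N\ge1$, and let $E_N=\{\theta\neq0,\ |S(\hat\mu)|\le N\}$. There is a set $U\subset\mathbb R^k$, determined by $i$ and the other rows of $Y$ and hence independent of $y$, such that*
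$$\mathbb E\,\gamma(U)\le\frac{N}{p-s+1}$$
*and, almost surely on $E_N$, $U$ contains every $y'$ with $\langle\theta,y'-y\rangle\ge0$.*

**Proof.** Replace row $i$ of $Y$ by $y'$, and let $\Psi(y')$ be the maximum of
$$\langle Y,\mu\rangle-\tfrac12\|\mu\|_F^2-\mathrm{pen}(\mu)\tag{3}$$
over matrices with at most $N$ non-zero rows. Let $\Psi_0$ be the maximum under the further constraint that row $i$ of $\mu$ vanishes. It does not depend on $y'$. Both maxima are attained unless they equal $-\infty$. Put $U=\{y':\Psi(y')>\Psi_0\}$.

On $E_N$, the matrix $\hat\mu$ is the unique unconstrained maximizer at $y$ and has $\theta\ne0$, so its value exceeds $\Psi_0$. Replacing $y$ by $y'$ adds $\langle\theta,y'-y\rangle$ to this value. Since $\hat\mu$ has at most $N$ non-zero rows, the inclusion follows.

Given $S\setminus\{i\}$, the index $i$ is uniform over the remaining $p-s+1$ rows. Replace $y$ by an independent $z\sim\gamma$. The resulting matrix is conditionally independent of $i$. The event $z\in U$ says that all constrained maximizers for this matrix have a non-zero row $i$. This holds for at most $N$ indices. ∎

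For fixed $\epsilon$ and $G$ we take $N=sk^2$, so that
$$\mathbb E\,\gamma(U)\le\alpha:=\frac{sk^2}{p-s+1}=e^{-k(R+o(1))}.\tag{4}$$

### 6.2 Proof of Lemma 1

In this subsection $y$ is a scalar.

*Existence and continuity.* Lemma 11 and the choice $g=\ln\ell-\ln\ell(0)$ give $D(0)=I$. The function $b(|y|-u)_+$, with $u$ large and then $b>0$ small, gives $D(\lambda)>0$.

Suppose $J_\lambda(g)\ge0$ for some $\lambda$. Apply Lemma 11 to the law of twice a draw from $q$. Since $g(2y)\ge2g(y)$,
$$2\int gq\le C+\ln\int e^g\phi\le C+\int gq .$$
Thus $\int gq\le C$ and $\int e^g\phi\le e^C$. Cauchy–Schwarz gives $\int e^{g/2}q\le(e^C\int\ell^2\phi)^{1/2}$. These functions are therefore uniformly integrable under $q$, which makes $D$ continuous.

They are also convex and locally uniformly bounded, so a maximizing sequence has a pointwise convergent subsequence. Its limit $g$ is a maximizer, by uniform integrability and Fatou's lemma.

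*Optimality conditions.* Let $q_\lambda=q\mathbf 1\{|y|>\lambda\}$ and let $h\in\mathcal G$ be Lipschitz. Comparing $g$ with $(1-t)g+th$ gives
$$t\int(h-g)q_\lambda\le\ln\int e^{t(h-g)}\nu\le\int\big(e^{t(h-g)}-1\big)\nu .$$
Divide by $t$ and let $t\downarrow0$. The last integrand, divided by $t$, is integrable at $t=1$ and decreases to $h-g$. Hence $\int(h-g)q_\lambda\le\int(h-g)\nu$. Taking $h=0$, and then large multiples of $h$, we obtain
$$\int g\nu\le\int gq_\lambda,\qquad \int hq_\lambda\le\int h\nu<\infty.\tag{5}$$

In particular, $\Gamma(v)=\int(|y|-v)_+(\nu-q_\lambda)$ is non-negative for $v\ge0$. Write $g(y)=\int(|y|-v)_+\,\omega(dv)$ for a non-zero measure $\omega$ on $[0,\infty)$. By (5), $\int\Gamma\,d\omega\le0$. So $\Gamma$ vanishes on the support of $\omega$, and $\int g\nu=\int gq_\lambda$. The last identity gives $\mathrm{KL}(\nu\|\phi)=D(\lambda)$.

*Shape of $g$.* Let $v>\lambda$ lie in the support of $\omega$. The function $\Gamma$ is twice differentiable near $v$ and has a minimum there, so
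$$\int_{|y|>v}\nu=\int_{|y|>v}q,\qquad \nu(v)\ge q(v).\tag{6}$$
If $g'(v+)>\bar\mu$, then $\nu/q$ is strictly increasing beyond $v$, contradicting (6). Hence $g$ is Lipschitz.

If $v$ were the smallest point of the support of $\omega$, then $\nu/\phi$ would be constant on $[-v,v]$. By the equality in (6), this constant would be an average of $\ell$ over that interval, and so smaller than $\ell(v)$. This contradicts the inequality in (6). Hence every maximizer of $J_\lambda$ is positive on $\{|y|>\lambda\}$.

Now suppose $D(\lambda)=D(\lambda')$ with $\lambda<\lambda'$. A maximizer of $J_{\lambda'}$ would then maximize $J_\lambda$ and vanish on $(\lambda,\lambda')$, which is impossible. So $D$ is strictly decreasing.

*The kernel.* Choose $u$ so that $\nu_u=\nu\mathbf 1\{|y|>u\}$ has the same mass as $q_\lambda$. For $h$ even, convex and Lipschitz, (5) gives
$$\int(h-h(u))\,q_\lambda\le\int(h-h(u))_+\,\nu=\int(h-h(u))\,\nu_u .$$
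The two measures are symmetric and have equal mass, so $\int hq_\lambda\le\int h\nu_u$ for every convex $h$. Lemma 12 provides a mean-preserving kernel from $q_\lambda$ to $\nu_u$. For $|y|\le\lambda$, draw from $\nu$ conditioned on $[-u,u]$. This step is a symmetric case of a result on the extended convex order in Beiglböck and Juillet (2016). ∎

### 6.3 Proof of Theorem 2

Transform the entries of the row $y$ independently into a vector $y'$, as follows:

- with probability $\delta$, keep the entry;
- with probability $\delta$, add a fair random sign;
- otherwise, apply the kernel of Lemma 1.

Then $y'$ is independent of $U$ and has independent entries with a common density $\nu_\delta$. By convexity of relative entropy, $\mathrm{KL}(\nu_\delta\|\phi)\le D(\lambda)+C\delta$. Fix $\delta$ so that this is less than $R$.

Since $g$ is Lipschitz, $\nu_\delta/\phi$ grows at most exponentially. So $\Lambda(t)=\ln\int(\nu_\delta/\phi)^{1+t}\phi$ is finite and smooth, with $\Lambda(0)=0$ and $\Lambda'(0)<R$. Fix $t>0$ with $\Lambda(t)<tR$. By Hölder's inequality and (4), there is $c>0$ such that for large $k$
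$$\mathbb P[y'\in U]\le\big(e^{k\Lambda(t)}\alpha^t\big)^{1/(1+t)}\le e^{-ck}.\tag{7}$$

Put $\eta=c/(2\ln(1/\delta))$ and let $E$ be the event in the theorem. Let $V$ be the event $\sum_j\mathbb E[(y_j'-y_j)^2\mid y_j]\le k^2$. It does not involve the penalty, and $\mathbb P[V^c]\le C/k$ by Markov's inequality.

Condition on $(Y,S,i)$ in $E\cap V$. With probability at least $\delta^{\eta k}=e^{-ck/2}$, all selected entries with $|y_j|\le\lambda$ are kept. Independently of this, the sum
$$T=\sum_{j:\,|y_j|>\lambda}\theta_j(y'_j-y_j)$$
has independent centered terms. If its coefficients all vanish, then $T=0$. Otherwise rescale them so that the largest has absolute value one. Then $\mathbb ET^2\le k^2$. Jensen's inequality, applied conditionally on the term with the largest coefficient, gives $\mathbb E|T|\ge\delta$. Since
$$\mathbb E|T|=2\,\mathbb ET_+\le2\sqrt{\mathbb ET^2\ \mathbb P[T>0]},$$
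in both cases $\mathbb P[T\ge0]\ge\delta^2/(4k^2)$.

When the small selected entries are kept and $T\ge0$, Lemma 10 gives $y'\in U$. Together with (7), this yields
$$\mathbb P[E\cap V]\le4k^2\delta^{-2}e^{-ck/2}.$$
The theorem follows. The bound also survives a union over $e^{o(k)}$ penalties. ∎

### 6.4 Proof of Theorem 3

We may assume $\mathrm{Err}\le1$. Then $\mathbb E|S(\hat\mu)|\le s+sk$, so $\mathbb P[|S(\hat\mu)|>sk^2]\le2/k$. Let $O=\{j:|y_j|>\lambda_*\}$. Conditioning on $(S,Y)$ and discarding errors outside $S$ gives
$$\mathrm{Err}\ge\epsilon+\mathbb E\,\frac1k\sum_{j\in\hat A_i}(1-2\pi(y_j))=H_*+\mathbb EX,\qquad X=\frac1k\sum_{j\in\hat A_i\triangle O}|1-2\pi(y_j)|.\tag{8}$$
When $\hat A_i$ is empty, $X=\epsilon-H_*+o_P(1)$.

**Part (i).** Choose $\lambda\in(0,\lambda_*)$ with $D(\lambda)<R$. By Theorem 2, with probability tending to one, either $\hat A_i$ is empty or $X\ge\eta(1-2\pi(\lambda))>0$. Hence $\liminf\mathbb EX>0$.

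**Part (ii).** Under a symmetric penalty, $\hat A_i$ consists of the largest entries of $|y|$. Otherwise we could move a non-zero coefficient to a larger unselected entry, match its sign, and increase (3).

Take $\lambda\in(\lambda_R,\lambda_*)$. By Theorem 2, with probability tending to one, $\hat A_i$ is empty or contains an entry with $|y_j|\le\lambda$. In the second case it contains all entries above $\lambda$. Since $1-2\pi>0$ on $[-\lambda,\lambda]$, the first average in (8) is then at least $H(\lambda)-\epsilon+o_P(1)$. Thus $\liminf\mathrm{Err}\ge\min\{\epsilon,H(\lambda)\}$. Let $\lambda\downarrow\lambda_R$.

**Part (iii).** Let $h$ be bounded with $\int e^h\phi=1$. In the maximal coupling from $e^h\phi$ to $\phi$, a value $v$ is kept with probability $e^{-h_+(v)}$. Apply this coupling to each coordinate. On $E_N$, the output lies in $U$ whenever all selected entries are kept. Integrating against $(e^h\phi)^{\otimes k}$ and changing measure to $q^{\otimes k}$, we get
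$$\alpha\ge\mathbb E\Big[\mathbf 1_{E_N}\exp\Big(\sum_j(h-\ln\ell)(y_j)-\sum_{j\in\hat A_i}h_+(y_j)\Big)\Big].$$
By Markov's inequality and the law of large numbers, on $E_N$ we have
$$\frac1k\sum_{j\in\hat A_i}h_+(y_j)\ge\int hq-I+R-o_P(1).$$
For a set $B\subset\mathbb R$, write $\phi(B)$ and $q(B)$ for its two probabilities. Taking $h=t\mathbf 1_B-\ln(1+(e^t-1)\phi(B))$ with $t>0$ gives, on $E_N$,
$$\frac1k\#\{j\in\hat A_i:y_j\in B\}\ge q(B)-\frac{e^t-1}{t}\phi(B)-\frac{I-R}{t}-o_P(1).\tag{9}$$
With $t$ small and then $R$ close to $I$, the deterministic part is as close as we wish to $q(B)-\phi(B)$.

Now let $\mu_{ij}=\pm a$ with $a$ large, and choose $\epsilon$ so that $\lambda_*=a$. This means $(1-\epsilon)/\epsilon=e^{-a^2/2}\cosh(a^2)\le e^{a^2/2}$. For a standard Normal $Z_1$, as $a\to\infty$,
$$\frac{H_*}{\epsilon}=\mathbb P[|a+Z_1|\le a]+\frac{1-\epsilon}{\epsilon}\,\mathbb P[|Z_1|>a]\to\frac12 .$$
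Take $B=\{v:a/2<|v|<a-a^{-1/2}\}$. Then $(q(B)-\phi(B))/\epsilon\to1/2$, and $\pi\le2e^{-\sqrt a}$ on $B$.

Fix $a$ large, and then $t$ and $R$ as above. By (9), a selected row has $X\ge(1-\delta)\epsilon/2$ outside an event of vanishing probability. So does an unselected row. Since also $H_*\ge(1-\delta)\epsilon/2$, the claim follows from (8). ∎

### 6.5 Proof of Theorem 4

Apply Lemma 10 with $N=sk^x$, so that $\mathbb E\gamma(U)\le k^{x-\rho+o(1)}$. We must show that the event $E=\{\hat A_i\ne\emptyset,\ |\hat A|\le sk^x\}$ has vanishing probability.

Fix $x'\in(x,\zeta)$. The part of $E$ on which $|\hat A_i|>k^{x'}$ has probability at most $k^{x-x'}$. With probability tending to one, all entries of $y$ except the strong one satisfy $|y_j|\le2\sqrt{\ln k}$. For these entries and large $k$,
$$\ln\ell(y_j)\le\epsilon\big(\cosh(\mu_{\min}y_j)-1\big)\le4k^{-\zeta}\ln k .$$

Form $y'$ by keeping the strong entry and applying the maximal coupling from $q$ to $\phi$ to the others. Each is kept with probability $\min\{1,1/\ell(y_j)\}$. If $|\hat A_i|\le k^{x'}$, all selected entries are therefore kept with probability at least $\exp(-4k^{x'-\zeta}\ln k)\to1$. Lemma 10 gives $\mathbb P[E]\le\mathbb P[y'\in U]+o(1)$.

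With $a=\sqrt{2r\ln k}$, the density of $y'$ with respect to $\gamma$ is
$$L(y')=\frac1k\sum_je^{-a^2/2}\cosh(ay'_j).$$
The strong term is at most $k^{r-1}e^{a|Z_1|}$, where $Z_1$ is its noise. The other terms have total mean at most one. Hence, for $0<\delta<1+\rho-r-x$,
$$\mathbb P[y'\in U]\le k^{r-1+\delta}\,\mathbb E\gamma(U)+\mathbb P[L(y')>k^{r-1+\delta}]\to0 .\qquad∎$$

### 6.6 Proof of Lemma 5

Let $F(y)=\max_A\{F_A(y)+\delta\|y_A\|^2\}$. For almost every $y$, the original rule has a unique winner $A$, the function $F_A$ is differentiable at $y$, and no coordinate of $y$ is zero. Fix such a $y$. For all small $\delta>0$, the same set wins in a neighborhood of $y$, and $\partial_jF_A(y)+2\delta y_j\ne0$ for every $j\in A$.

Take the convex conjugate $\mathrm{pen}=(tF)^*$. By Lemma 14, $\hat\mu\in t\,\partial F(y_t)$, where $y_t\to y$ as $t\downarrow0$. For small $t$, the support of $\hat\mu$ is therefore contained in $A$. It equals $A$, because $\hat\mu/t\to\nabla F(y)$.

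Let $t\downarrow0$ and then $\delta\downarrow0$, and use dominated convergence. Conjugation preserves invariance under signed permutations. ∎

For fixed $p$ and $k$ our losses are bounded. It therefore suffices below to construct score rules, for the whole matrix or for each row.

### 6.7 Proof of Theorem 6

Add a small multiple of $|\cdot|$ to the maximizer in Lemma 1. This gives a Lipschitz $g\in\mathcal G$, strictly increasing on $[0,\infty)$, with $J_\lambda(g)=R+2\delta$ for some $\delta>0$. Put $b=\int gq_\lambda$ and $m=\lfloor k\int q_\lambda\rfloor$. In each row, use the scores
$$F_\emptyset=0,\qquad F_A(y)=\sum_{j\in A}g(y_j)-k(b-\delta)\quad\text{for }|A|=m .$$

Since $g\ge0$, a zero row is selected with probability at most
$$e^{-k(b-\delta)}\Big(\int e^g\phi\Big)^k=e^{-k(R+\delta)}.$$
Such rows contribute at most $(p/s)e^{-k(R+\delta)}\to0$ to the error.

In a relevant row, the set of the $m$ largest entries differs from $\{j:|y_j|>\lambda\}$ in $o_P(k)$ places. Since $\sum_jg(y_j)^2=O_P(k)$, its score is $k\delta+o_P(k)$. This set is selected with probability tending to one, and $\mathrm{Err}\to H(\lambda)$. ∎

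### 6.8 Proof of Theorem 7

For each support $A$ of positive prior probability, let
$$F_A(Y)=\ln\mathbb E_M\big[\mathbf 1\{A(M)=A\}\,e^{\langle M,Y\rangle-\|M\|_F^2/2}\big].$$
This function is finite and convex, and depends only on $Y_A$. The posterior probability of $A$ is proportional to $e^{F_A(Y)}$. Use the scores $F_A+tW_A$, where the $W_A$ are independent standard Gumbel variables. For almost every $W$, ties have probability zero.

As $t\downarrow0$, the rule selects a posterior mode with probability tending to one. For $t=1$, Lemma 13 shows that it draws from the posterior. An entry with posterior inclusion probability $\tau$ is then misclassified with probability
$$2\tau(1-\tau)\le2\min\{\tau,1-\tau\}.$$
In each case, some fixed value of $W$ does at least as well as the average. ∎

### 6.9 Proof of Theorem 8

If $x>1+\rho-r$, use the Lasso with threshold $\sqrt{2r'\ln k}$, where $r'<r$ is close enough to $r$ that $1+\rho-r'<x$. It selects each strong entry with probability tending to one, and $\mathbb E|\hat A|\le s+pk^{1-r'+o(1)}=o(sk^x)$.

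Otherwise $x>\zeta$, and we may assume $x<1/2$. Put $m=\lfloor k^x\rfloor-1$, $T=mk^{-\zeta}/4$ and $w(v)=e^{-1/2}\cosh v$. In each row use $F_\emptyset=0$ and
$$F_A(y)=\sum_{j\in A}\ln w(y_j)-\ln\binom km-T+W_A\quad\text{for }|A|=m .$$
Let $Q(y)$ be the average of $\prod_{j\in A}w(y_j)$ over sets of size $m$. By Lemma 13, the row is selected with conditional probability $1-\exp(-e^{-T}Q(y))$.

For a zero row $\mathbb EQ=1$. The expected number of selected zero rows is thus at most $pe^{-T}\to0$.

For a relevant row, $Q\ge(1-m/k)Q'$, where $Q'$ averages over the sets that avoid the strong entry. We have
$$\mathbb EQ'=\big(1+\epsilon(\cosh\mu_{\min}-1)\big)^m\ge(1+k^{-\zeta}/2)^m .$$
For two independent uniform such sets $A$ and $A'$,
$$\frac{\mathbb EQ'^2}{(\mathbb EQ')^2}\le\mathbb E(1+C)^{|A\cap A'|}\le\sum_n\binom mn\Big(\frac{Cm}{k-1}\Big)^n\le e^{Cm^2/(k-1)}\to1 .$$
So $\ln Q\ge mk^{-\zeta}/3$, and the row is selected, with probability tending to one. Fix a value of $W$ for which both the expected number of selected zero rows and the expected fraction of missed relevant rows vanish.

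Finally, replace the non-empty scores by $\max_{j\in B}\{F_{B\setminus j}(y)+\delta|y_j|\}$ for $|B|=m+1$. As $\delta\downarrow0$, this rule adds the largest remaining entry to each selected set. The new set has at most $k^x$ elements and contains the largest entry of its row. That entry is the strong one with probability tending to one. ∎

### 6.10 Proof of Proposition 9

Put $R'=(R+I)/2$. If $R<I$, a zero row passes the first stage with probability at most $e^{-kR'}=o(s/p)$, by Markov's inequality. A relevant row passes with probability tending to one. Hence $\mathrm{Err}\to H_*$.

If $R>I$, take any procedure with $\mathrm{Err}\le1$. Let $U$ be the set of values of row $i$ for which it selects that row and at most $sk^2$ rows in all. The counting argument of Lemma 10 gives (4), so
$$\mathbb P[y\in U]\le e^{kR'}\alpha+\mathbb P\Big[\sum_j\ln\ell(y_j)>kR'\Big]\to0 .$$
More than $sk^2$ rows are selected with probability at most $2/k$. Thus $\hat A_i$ is empty with probability tending to one, and (8) gives the claim. ∎

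## Appendix A.

The following results are standard.

**Lemma 11** (Gibbs variational inequality). *If $g\ge0$, $\int e^g\phi<\infty$ and $\nu$ is a probability density, then $\int g\nu\le\mathrm{KL}(\nu\|\phi)+\ln\int e^g\phi$.*

**Lemma 12** (Strassen, 1965). *Let $P$ and $Q$ be measures on $\mathbb R$ with equal finite mass and finite first moments. If $\int h\,dP\le\int h\,dQ$ for every convex $h$, there is a Markov kernel carrying $P$ to $Q$ whose mean at $y$ is $y$ for $P$-almost every $y$.*

**Lemma 13** (Gumbel maximum). *Let $W_1,\dots,W_n$ be independent with $\mathbb P[W_l\le t]=\exp(-e^{-t})$. Then $a_l+W_l$ is the largest of the $n$ sums with probability $e^{a_l}/\sum_me^{a_m}$, and $\mathbb P[\max_l(a_l+W_l)\le0]=\exp(-\sum_le^{a_l})$.*

**Lemma 14** (Rockafellar, 1970, §§24, 25 and 31). *A finite convex function $F$ on $\mathbb R^d$ is differentiable almost everywhere. If it is differentiable at $y$, then subgradients at points tending to $y$ tend to $\nabla F(y)$. For $\mathrm{pen}=(tF)^*$, the solution of (1) at $y$ satisfies $\hat\mu\in t\,\partial F(y-\hat\mu)$, and $\hat\mu\to0$ as $t\downarrow0$.*

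For any penalty, every solution of (1) is a subgradient of the finite convex function of $Y$ obtained by maximizing (3) over all $\mu$. See Gribonval and Nikolova (2020) for this observation. The solution is therefore unique almost everywhere.
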